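\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,mathtools,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\RM}{\mathrm{RM}}

\begin{document}

\title{The Rate Cost of Puncturing\\ Doubly Transitive Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reeves and Pfister proved that generalized Reed--Muller (GRM) codes achieve capacity on sufficiently symmetric channels, using the fact that puncturing barely increases their rate. This paper determines how small that increase can be. For a doubly transitive linear code of length $N$ with rate bounded away from $0$ and $1$, keeping any fraction $\beta\le 1/2$ of the symbols raises the rate by $\Omega(\sqrt{\log(1/\beta)/\log N})$. GRM codes over $\F_q$ attain this order with $\beta=1/q$. When $q$ is a power of two, their binary subcodes attain it up to a factor $O(1+\sqrt{\log\log q})$. As a result, for a fixed field, the puncturing bound of Reeves and Pfister can be improved to order $1/\sqrt{\log N}$ and, within this class of codes, no further. Another consequence is that every code in the class has trellis state complexity $\Omega(N/\sqrt{\log N})$ in every symbol order. Reed--Muller codes match this bound.
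\end{abstract}

\section{Introduction}

Doubly transitive linear codes achieve capacity on erasure channels under symbol-MAP decoding~\cite{KKMPSU}. The proofs that Reed--Muller (RM) codes achieve capacity on other channels~\cite{RPbin,AS} use a second property: one can discard a large part of an RM code and hardly change its rate. In 2023, Reeves and Pfister extended their proof to the generalized Reed--Muller (GRM) codes of~\cite{KLP} and isolated the role of this property~\cite{RP}. Their key lemma bounds the average discrepancy of the coset channel by a sum of rate increases under puncturing. For GRM codes of length $q^m$, they obtain a sum of order $(\log m)/\sqrt m$.

The lemma is not specific to GRM codes, and one is free to choose the punctured sets. It is therefore natural to ask whether some other doubly transitive code, or some other sets, would do much better. We answer this question for linear codes.

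For a linear code $\cC$ of length $N$ and rate $R$, let $\cC_B$ be the code obtained by keeping the positions in $B\subseteq[N]$. Define the \emph{excess} of $B$ by
\[
\Delta(B)\coloneqq \dim \cC_B-R|B|,
\]
so that $\Delta(B)/|B|$ is the increase in rate. Our lower bound is stated for random sets and needs only transitivity.

\begin{theorem}\label{thm:main}
Let $\cC$ be a linear code of length $N$ and rate $R\in(0,1)$ over any finite field, and let $G$ be a transitive group of permutation automorphisms of $\cC$. Let $A\subseteq[N]$ be a random set of fixed size $b\ge1$ with a $G$-invariant distribution. Suppose that $\theta\in[1/N,1/2]$ satisfies
\begin{equation}\label{eq:load}
\max_{u\ne v}\PP[u\in A\mid v\in A]\le\theta .
\end{equation}
Then
\begin{equation}\label{eq:main}
\min\{\E\Delta(A),\,\E\Delta(A^c)\}\ge\frac{R(1-R)\,b}{70\sqrt L},
\qquad
L\coloneqq\frac{\log N}{\log(1/\theta)}+\log\frac1{R(1-R)} .
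\end{equation}
\end{theorem}

\begin{cor}\label{cor:dt}
Let $\cC$ be a doubly transitive linear code of rate $R\in(0,1)$. Let $B$ be a nonempty proper subset of $[N]$, put $b=\min\{|B|,N-|B|\}$, and define $L$ using $\theta=b/N$. Then
\[
\Delta(B)\ge\frac{R(1-R)\,b}{70\sqrt L}\ge\frac{R(1-R)\,b}{125\sqrt{\log N}} .
\]
\end{cor}

If $N=q^m$ and $b=N/q$, then the first term of $L$ equals $m$. The next result shows that, at fixed rate, GRM codes meet Corollary~\ref{cor:dt} up to a constant that depends on neither $q$ nor $m$.

\begin{theorem}\label{thm:examples}
Let $N=q^m$ with $m\ge2$, and let $V$ be a hyperplane of $\F_q^m$.
\begin{enumerate}[(i)]
\item The code $\RM_q(r,m)$ satisfies $\Delta(V)+\Delta(V^c)\le 6|V|/\sqrt m$.
\item If $q=2^s$, then the binary code $\RM_q(r,m)\cap\F_2^N$ satisfies $\Delta(V)\le 6(1+\sqrt{\ln s})\,|V|/\sqrt{m-1}$.
\end{enumerate}
Both codes are doubly transitive. In both cases, along any sequence of pairs $(q,m)$ with $N\to\infty$, one can choose $r$ so that the rate converges to any given $R\in(0,1)$.
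\end{theorem}

We now return to the lemma of Reeves and Pfister. Call a collection $\cB$ of subsets of $[N]$ a \emph{cover} if $\bigcap_{B\in\cB}B=\{0\}$ and each $\cC_B$ is transitive. Its \emph{cost} is $\sum_{B\in\cB}\Delta(B)/|B|$. For a transitive code over $\F_q$ on a matched symmetric channel whose overlap matrix has least eigenvalue $\lambda_{\min}>0$, \cite[Lemma~15]{RP} bounds the average discrepancy $\delta_{\mathrm{avg}}$ by $2\lambda_{\min}^{-2}\ln q$ times the cost of any cover.

\begin{cor}\label{cor:cover}
Every cover of a doubly transitive linear code of rate $R\in(0,1)$ has cost at least $R(1-R)/(125\sqrt{\log N})$. The code $\RM_q(r,m)$ has a cover of cost at most $24/\sqrt m$.
\end{cor}

Thus, the factor $\log m$ in \cite[Lemma~16]{RP} can be removed. For a fixed field and rate, no doubly transitive linear code and no cover can gain more than a further constant. This is a limit on the bound given by the lemma. It is not a lower bound on $\delta_{\mathrm{avg}}$ or on the error rate.

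The excess also governs the size of a trellis. The state complexity of a trellis is the largest dimension of its state spaces. If $B$ is the set of symbols that precede a given time, then the state space of the minimal trellis at that time has dimension~\cite{Forney}
\[
\kappa(B)\coloneqq\dim\cC_B+\dim\cC_{B^c}-\dim\cC=\Delta(B)+\Delta(B^c).
\]

\begin{cor}\label{cor:trellis}
In every symbol order, a doubly transitive linear code of rate $R\in(0,1)$ has trellis state complexity at least
\[
\frac{R(1-R)\,N}{200\sqrt{\log N}} .
\]
In lexicographic order, $\RM_q(r,m)$ has state complexity at most $12N/\sqrt m$.
\end{cor}

For balanced cuts, a second argument gives the correct dependence on the rate. It shows that, at the midpoint of the trellis, binary RM codes are asymptotically within a factor $2.4$ of every doubly transitive linear code with the same limiting rate.

\begin{theorem}\label{thm:constant}
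Consider a sequence of doubly transitive linear codes over a fixed finite field, with $N\to\infty$ and rates converging to $R\in(0,1)$. For all sufficiently long codes in the sequence and all $B$ with $|B|=\lfloor N/2\rfloor$,
\[
\kappa(B)\ge0.42\,\varphi(\Phi^{-1}(R))\,\frac{N}{\sqrt{\log N}} .
\]
For binary RM codes with rates converging to $R$, a hyperplane $V$ has $\kappa(V)=(1+o(1))\,\varphi(\Phi^{-1}(R))\,N/\sqrt{\log N}$.
\end{theorem}

Here is the idea behind Theorem~\ref{thm:main} when $b=N/2$. We draw $k=\Theta(\log N)$ copies of the random set and give each a random weight. Each position receives the total weight of the sets that contain it, and we follow the information set of maximum weight as the weights vary. Raising one weight causes at most $\E\Delta(A)$ exchanges on average, whereas replacing all the sets causes $\Omega(N)$ exchanges. This alone would give $\E\Delta(A)=\Omega(N/k)$. However, any two positions that are exchanged are separated by $\Omega(k)$ of the sets, and so each exchange is counted by $\Omega(k)$ different weights. If all weights move at once in random directions, their effects partly cancel. This gains a factor $\sqrt k$.

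\subsubsection*{Comparison with prior work}
Small rate increase is a hypothesis in several later results, including camellia boosting~\cite{camellia}, the nesting arguments of~\cite{nesting}, and the capacity-via-symmetry theorem of~\cite{FSC}. The setting of Theorem~\ref{thm:main} is that of Pfister~\cite{Pfister}, who calls the left side of~\eqref{eq:load} the maximum load. For a binary code with load at most $\theta$ and mean rate increase at most $\epsilon$, he bounds the bit-error probability on a binary memoryless symmetric channel of capacity $C>R+\epsilon$ by $\exp(-(C-R-\epsilon)/(2\theta))$. These works bound the rate increase from above for particular codes. We are not aware of an earlier lower bound of the present order for general doubly transitive codes.

Our results describe the tradeoff between Pfister's two parameters. Fix $R\in(0,1)$ and a small $\epsilon>0$, and let $N\to\infty$. Affine subspaces in binary RM codes give load $2^{-\Theta(\epsilon\sqrt{\log N})}$. Theorem~\ref{thm:main} shows that, for any transitive linear code, the load is at least $N^{-O(\epsilon^2)}$. Theorem~\ref{thm:examples} gives load $N^{-\Omega(\epsilon^2)}$ over growing fields, with $m$ of order $\epsilon^{-2}$. It gives load $N^{-\Omega(\epsilon^2/\log\log N)}$ over $\F_2$, with $m$ of order $\epsilon^{-2}\ln s$. We do not know whether the factor $\log\log N$ is necessary for binary codes.

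The state complexity of binary RM codes is known exactly~\cite{BB}, as is their treewidth~\cite{KT}. The upper bounds in Corollary~\ref{cor:trellis} and Theorem~\ref{thm:constant} are included only to show tightness. A standard lower bound for a general linear code of minimum distance $d$ is $R(d-1)$~\cite{LV}. With the usual distance estimates, it has order $\sqrt N$ for binary extended quadratic residue codes and $N/\log N$ for binary extended primitive BCH codes of fixed rate. Corollary~\ref{cor:trellis} gives order $N/\sqrt{\log N}$ for both.

Several classical ideas enter the proofs. The greedy description of maximum-weight information sets is due to Rado and Edmonds~\cite{Edmonds}. Lemma~\ref{lem:antipodal} is a version of the Maurey--Pisier argument~\cite{Pisier}. The square-root gain from having many pivotal variables is in the spirit of the threshold bounds of Margulis and of Tillich and Z\'emor~\cite{TZ}. Lemma~\ref{lem:slepian} is an instance of the Slepian--Kahane comparison~\cite{Kahane}. The proof of Lemma~\ref{lem:binary} is a discrete analog of Nazarov's bound for intersections of half-spaces; see~\cite{KOS}.

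\subsubsection*{Notation}
We write $[N]=\{0,\dots,N-1\}$, $B^c=[N]\setminus B$, and $\one_B$ for the indicator vector of $B$. A code is called (doubly) transitive if its permutation automorphism group is. Dimensions and rates are taken over the alphabet of the code, which is $\F_2$ in Theorem~\ref{thm:examples}(ii). The norm $\|\cdot\|$ is Euclidean. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$, and $\xi$ denotes a standard Gaussian vector in $\mathbb R^N$. Unlike in~\cite{RP}, $\log$ has base $2$.

\section{Information Sets}\label{sec:info}

Throughout this section, $\cC$ is a transitive linear code of rate $R$ and $\rho(B)\coloneqq\dim\cC_B$. The function $\rho$ is the rank function of a matroid and, in particular, it is submodular. An \emph{information set} is a set $I$ with $|I|=\rho(I)=RN$. Averaging the inequality $|gI\cap B|\le\rho(B)$ over all automorphisms $g$ shows that $\Delta(B)\ge0$.

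\subsection{Maximum-Weight Information Sets}

For $x\in\mathbb R^N$, let $F(x)$ be the maximum of $\sum_{v\in I}x_v$ over all information sets $I$. If the entries of $x$ are distinct, then the maximizer is unique and is given by the greedy rule~\cite{Edmonds}
\begin{equation}\label{eq:greedy}
I(x)=\{v:\rho(U_v\cup\{v\})>\rho(U_v)\},\qquad U_v\coloneqq\{u:x_u>x_v\}.
\end{equation}
To deal with ties, we fix $\sigma>0$ and define
\[
F_\sigma(x)\coloneqq\E F(x+\sigma\xi),\qquad h\coloneqq\nabla F_\sigma,\qquad
w_{uv}\coloneqq-\partial_u\partial_vF_\sigma\quad(u\ne v).
\]
Since $F$ is Lipschitz, $F_\sigma$ is smooth and has bounded first and second derivatives. The next lemma shows that its Hessian is the Laplacian of a weighted graph.

\begin{lemma}\label{lem:greedy}
For every $x\in\mathbb R^N$, the following hold.
\begin{enumerate}[(i)]
\item We have $0\le h_v(x)\le1$ and $\sum_{v\in B}h_v(x)\le\rho(B)$, with equality for $B=[N]$. The map $h$ commutes with the permutation automorphisms of $\cC$.
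\item We have $w_{uv}(x)=w_{vu}(x)\ge0$. The derivative of $h_v$ at $x$ in direction $y$ is $\sum_{u\ne v}w_{uv}(x)(y_v-y_u)$.
\item If $x_u\ne x_v$ for all $u\ne v$, then $h_v(x)(1-h_v(x))\to0$ as $\sigma\to0$.
\end{enumerate}
\end{lemma}

\begin{remark}
Part (iii) uses the fact that a symbol of a linear code is either determined by a given set of other symbols or independent of them. This can fail for the general group codes allowed in~\cite{RP}, and so can Corollary~\ref{cor:dt}. Over the alphabet $\F_2\times\F_2$, use a repetition code in the first component and a single parity-check code in the second. This group code has rate $1/2$ and is invariant under all permutations. Every nonempty proper set $B$ has base-$4$ entropy $(|B|+1)/2$, and so its excess is only $1/2$.
\end{remark}

\subsection{Two Comparison Inequalities}

The first inequality is used for Theorem~\ref{thm:main} and the second for Theorem~\ref{thm:constant}.

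\begin{lemma}\label{lem:antipodal}
Let $f\colon[-1,1]^k\to\mathbb R$ be Lipschitz, and continuously differentiable inside each orthant. If $\gamma$ is uniform on $[-1,1]^k$, then
\[
\E|f(\gamma)-f(-\gamma)|\le2\,\E\|\nabla f(\gamma)\| .
\]
\end{lemma}

\begin{lemma}\label{lem:slepian}
Let $0\le c\le a$. If $Z\in\mathbb R^N$ is centered Gaussian with $\E Z_v^2=a$ for all $v$ and $\E Z_uZ_v\le a-c$ for all $u\ne v$, then
\[
\E F(Z)\ge\sqrt c\int_{-\infty}^\infty\E\Delta(\{v:\xi_v>t\})\,dt .
\]
\end{lemma}

\section{Codes}\label{sec:codes}

\subsection{Generalized Reed--Muller Codes}

The code $\RM_q(r,m)$ consists of the evaluations on $\F_q^m$ of the polynomials of total degree at most $r$. It is invariant under the affine group of $\F_q^m$, which is doubly transitive. The monomials with exponent vector in $[q]^m$ and degree at most $r$ form a basis~\cite{KLP}. Hence, the rate is $\PP[S_m\le r]$, where $S_n$ is the sum of the first $n$ terms of an i.i.d.\ sequence that is uniform on $[q]$. We identify $[N]$ with $\F_q^m$ so that $0$ is the origin.

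The following estimate extends the one in \cite[Lemma~11]{RP} to complements of subspaces. Like that estimate, it rests on the Berry--Esseen theorem.

\begin{lemma}\label{lem:flat}
For $n\ge1$, the probability that $S_n$ lies in any given set of $q-1$ consecutive integers is at most $4/\sqrt n$. For $\RM_q(r,m)$, every affine subspace $V$ of codimension $j\in\{1,\dots,m\}$ satisfies
\[
\kappa(V)\le\frac{6j\,|V|}{\sqrt m}.
\]
\end{lemma}

\subsection{Binary Subcodes}

Let $q=2^s$. The subfield subcode $\RM_q(r,m)\cap\F_2^N$ is also invariant under the affine group. Let $\pi$ act on an exponent vector in $[q]^n$ by cyclically shifting the $s$ binary digits of every entry one place to the left. For $e$ uniform on $[q]^n$, define
\[
M_n\coloneqq\max_{j\in[s]}\,\sum_{i}(\pi^je)_i .
\]
The rate formula below is the usual count of Frobenius orbits.

\begin{lemma}\label{lem:binary}
The code $\RM_q(r,m)\cap\F_2^N$ has rate $\PP[M_m\le r]$. For $n\ge1$, the probability that $M_n$ lies in any given set of $q$ consecutive integers is at most $6(1+\sqrt{\ln s})/\sqrt n$.
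\end{lemma}

\section{Main Results}\label{sec:main}

\subsection{Random Weights}\label{sec:weights}

Assume the hypotheses of Theorem~\ref{thm:main}. Let $B$ stand either for $A$ or for $A^c$, with the same choice throughout. By transitivity, each position lies in $A$ with probability $\beta\coloneqq b/N$. Since $\theta\ge1/N$ and $R(1-R)\le1/4$, we have
\begin{equation}\label{eq:L}
L\ge1+\log\frac1{R(1-R)}\ge3 .
\end{equation}
Set
\[
k\coloneqq\lceil96L/\beta\rceil+1,\qquad D\coloneqq12L,\qquad \eta\coloneqq16^{-L}R(1-R).
\]
Let $B_i^+$ and $B_i^-$, for $i\in[k]$, be $2k$ independent copies of $B$. For $\gamma\in[-1,1]^k$, define
\[
x(\gamma)\coloneqq\sum_{i\in[k]}\Big(\max\{\gamma_i,0\}\,\one_{B_i^+}+\max\{-\gamma_i,0\}\,\one_{B_i^-}\Big),
\qquad H_v(\gamma)\coloneqq h_v(x(\gamma)).
\]
For each choice of the sets, $H_v$ satisfies the hypotheses of Lemma~\ref{lem:antipodal}.

Now let $\gamma$ be uniform on the cube and independent of the sets. Let $B_i$ be $B_i^+$ or $B_i^-$ according to the sign of $\gamma_i$, and let $A_i\in\{B_i,B_i^c\}$ be the corresponding copy of $A$. Then $x(\gamma)=\sum_i|\gamma_i|\one_{B_i}$, and the sets $B_i$ and the magnitudes $|\gamma_i|$ are all independent. Define
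\[
d(v,u)\coloneqq|\{i\in[k]:v\in A_i,\ u\notin A_i\}|,\qquad
\cE_v\coloneqq\Big\{\min_{u\ne v}d(v,u)<D\Big\}.
\]
We first note that a typical position is well separated from all the others.

\begin{lemma}\label{lem:separation}
For all $v$ and $i$, we have $\PP[\cE_v]\le\eta$ and $\PP[\cE_v,\ v\in A_i]\le\beta\eta$.
\end{lemma}

The weights at $\gamma$ and at $-\gamma$ are built from different sets. This forces the two information sets to be far apart.

\begin{lemma}\label{lem:far}
For all $v$, we have $\liminf_{\sigma\to0}\E|H_v(\gamma)-H_v(-\gamma)|\ge2R(1-R)-\eta/2$.
\end{lemma}

On the other hand, if the excess is small, then the information set changes slowly. This is the main step.

\begin{lemma}\label{lem:gradient}
For all $\sigma>0$,
\[
\sum_v\E\|\nabla H_v(\gamma)\|\le\frac{2k}{\sqrt D}\,\E\Delta(B)+2Nk\beta\eta .
\]
\end{lemma}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:dt}}

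Apply Lemma~\ref{lem:antipodal} to $H_v$, average over the sets, and sum over $v$. As $\sigma\to0$, Lemmas~\ref{lem:far} and~\ref{lem:gradient} give
\[
2NR(1-R)-\frac{N\eta}{2}\le\frac{4k}{\sqrt D}\,\E\Delta(B)+4Nk\beta\eta .
\]
Since $N=b/\beta$, this can be rewritten as
\[
\E\Delta(B)\ge\frac{b\sqrt D}{k\beta}\left(\frac{R(1-R)}2-\Big(k\beta+\frac18\Big)\eta\right).
\]
By~\eqref{eq:L}, we have $k\beta+1/8\le96L+17/8\le97L$ and $97L\cdot16^{-L}\le291/4096<0.072$. Therefore,
\[
\E\Delta(B)\ge\frac{0.428\sqrt{12}}{97}\cdot\frac{R(1-R)\,b}{\sqrt L}\ge\frac{R(1-R)\,b}{70\sqrt L}.
\]
This holds for both choices of $B$, which proves Theorem~\ref{thm:main}.

For Corollary~\ref{cor:dt}, let $A$ be the image of the smaller of $B$ and $B^c$ under a uniform random automorphism. Double transitivity gives $\PP[u\in A\mid v\in A]=(b-1)/(N-1)\le b/N$. Since automorphisms preserve $\Delta$, the first inequality follows from Theorem~\ref{thm:main}. For the second, $R(1-R)\ge1/(2N)$ implies $L\le\log N+\log(2N)\le3\log N$, and $70\sqrt3<125$. \qed

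\subsection{Proof of Theorem~\ref{thm:examples}}

Part (i) is Lemma~\ref{lem:flat} with $j=1$. For part (ii), the restriction of a binary-valued polynomial of degree at most $r$ to $V$ is a polynomial of the same kind in $m-1$ variables. Appending one entry to an exponent vector couples the two maxima so that $M_m\le M_{m-1}+q-1$. Thus,
\[
\frac{\Delta(V)}{|V|}\le\PP[M_{m-1}\le r]-\PP[M_m\le r]\le\PP[r-q+1<M_{m-1}\le r],
\]
and Lemma~\ref{lem:binary} gives the bound.

As $r$ runs from $-1$ to $m(q-1)$, both rates increase from $0$ to $1$. The steps satisfy
\[
\PP[S_m=r]\le\min\Big\{\frac1q,\frac4{\sqrt m}\Big\},\qquad
\PP[M_m=r]\le\min\Big\{\frac sq,\frac{6(1+\sqrt{\ln s})}{\sqrt m}\Big\},
\]
where $s/q$ is a union bound over $s$ sums that are each distributed as $S_m$. Both bounds tend to zero as $q^m\to\infty$. Hence, every limiting rate is attainable. \qed

\subsection{Proofs of Corollaries~\ref{cor:cover} and~\ref{cor:trellis}}

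Let $\cB$ be a cover. We may assume $[N]\notin\cB$, because this set affects neither the cost nor the intersection. All terms in the cost are nonnegative. If some $B\in\cB$ has $|B|\le N/2$, then its term alone gives the lower bound by Corollary~\ref{cor:dt}. Otherwise, the same corollary bounds the cost from below by
\[
\frac{R(1-R)}{125\sqrt{\log N}}\sum_{B\in\cB}\frac{|B^c|}{N-1}.
\]
The sum is at least $1$ because the complements have union $[N]\setminus\{0\}$.

For the upper bound, let $1\le j\le m$ and $a\in\F_q\setminus\{0\}$, and define
\[
V_{j,a}\coloneqq\{z\in\F_q^m:z_1=\dots=z_{j-1}=0,\ z_j=a\}.
\]
These affine subspaces partition $\F_q^m\setminus\{0\}$. The stabilizer of an affine subspace in the affine group is transitive on the complement of that subspace. So, the sets $V_{j,a}^c$ form a cover. By Lemma~\ref{lem:flat}, its cost is at most
\[
\sum_{j=1}^m\frac{(q-1)q^{-j}}{1-q^{-j}}\cdot\frac{6j}{\sqrt m}\le\frac6{\sqrt m}\sum_{j\ge1}jq^{1-j}\le\frac{24}{\sqrt m}.
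\]

For Corollary~\ref{cor:trellis}, let $B$ consist of the first $\lfloor N/2\rfloor\ge N/3$ symbols, and apply Corollary~\ref{cor:dt} to both $B$ and $B^c$. This gives the lower bound. For the upper bound, $\kappa$ is submodular with $\kappa(\emptyset)=0$, and hence it is subadditive on disjoint unions. A proper initial segment in lexicographic order is a disjoint union of at most $q-1$ affine subspaces of each codimension $j\ge1$. By Lemma~\ref{lem:flat}, its state space has dimension at most
\[
\frac{6N}{\sqrt m}\sum_{j\ge1}(q-1)jq^{-j}=\frac{6q}{q-1}\cdot\frac N{\sqrt m}\le\frac{12N}{\sqrt m}.
\]
This proves both corollaries. \qed

\subsection{Proof of Theorem~\ref{thm:constant}}

All error terms in this proof are uniform in $B$. Let $k=\lceil2.6\log N\rceil$, and let $B_0,\dots,B_{k-1}$ be images of $B$ under independent uniform automorphisms. Each of them separates a given pair of positions with probability $2|B||B^c|/(N(N-1))\ge1/2$. The binary entropy of $0.15$ is less than $0.61$. By the Chernoff bound, a given pair is therefore separated by fewer than $0.15k$ of the sets with probability at most $2^{-0.39k}\le N^{-1.01}$. Call a position \emph{exceptional} if it belongs to such a pair, and fix a choice of the sets with at most $N^{0.99}$ exceptional positions.

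Let $Z=\sum_ig_i(\one_{B_i}-\one_{B_i^c})$, where the $g_i$ are independent standard Gaussians. Write $R_N$ for the rate of the code and put $\tilde F(x)=F(x)-R_N\sum_vx_v$. This function is subadditive, positively homogeneous, and unchanged when a constant is added to every entry. Also, $\tilde F(\one_S)=\Delta(S)$, and so $\tilde F(\one_S-\one_{S^c})=2\Delta(S)$. Since $\E\max\{g_i,0\}=1/\sqrt{2\pi}$, we obtain
\begin{equation}\label{eq:upperZ}
\E F(Z)=\E\tilde F(Z)\le k\,\frac{2\Delta(B)+2\Delta(B^c)}{\sqrt{2\pi}}=k\sqrt{2/\pi}\;\kappa(B).
\end{equation}

Form $Z'$ by replacing the exceptional entries of $Z$ with independent centered Gaussians of variance $k$. The function $F$ is $1$-Lipschitz in the $\ell_1$ norm, and so $|\E F(Z)-\E F(Z')|\le2\sqrt k\,N^{0.99}$. The entries of $Z'$ have variance $k$ and pairwise covariances at most $0.7k$. Lemma~\ref{lem:slepian} now gives
\begin{equation}\label{eq:lowerZ}
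\E F(Z)\ge\sqrt{0.3k}\int_{-\infty}^\infty\E\Delta(\{v:\xi_v>t\})\,dt-2\sqrt k\,N^{0.99}.
\end{equation}

To evaluate the integral, let $T_p$ contain each position independently with probability $p$. We use the theorem of Kudekar et al.~\cite{KKMPSU}, including its extension there to $\F_q$. Under our hypotheses, it says that the probability that symbol $v$ is not determined by the symbols in $T_p\setminus\{v\}$ tends to $1$ for $p<R$ and to $0$ for $p>R$. This probability is the derivative of $\E\rho(T_p)/N$ with respect to $p$. Hence, $\E\Delta(T_p)/N\to\min\{p,R\}-Rp$. With $p(t)=1-\Phi(t)$, Fatou's lemma gives
\[
\liminf_{N\to\infty}\frac1N\int_{-\infty}^\infty\E\Delta(\{v:\xi_v>t\})\,dt
\ge\int_{-\infty}^\infty\big(\min\{p(t),R\}-Rp(t)\big)\,dt=\varphi(\Phi^{-1}(R)).
\]
The lower bound follows from~\eqref{eq:upperZ} and~\eqref{eq:lowerZ} because $\sqrt{0.15\pi/2.6}>0.425$.

For $\RM_2(r,m)$, both $\cC_V$ and $\cC_{V^c}$ are copies of $\RM_2(r,m-1)$, and so $\kappa(V)=\binom{m-1}r$. Convergence of the rate implies $r=m/2+(\Phi^{-1}(R)+o(1))\sqrt m/2$. The local central limit theorem gives the stated value. \qed

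\begin{thebibliography}{99}

\bibitem{KKMPSU} S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D. Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Reed--Muller codes achieve capacity on erasure channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~63, no.~7, pp.~4298--4316, 2017.

\bibitem{RPbin} G.~Reeves and H.~D. Pfister, ``Reed--Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity,'' \emph{IEEE Trans. Inform. Theory}, 2023.

\bibitem{AS} E.~Abbe and C.~Sandon, ``A proof that Reed--Muller codes achieve Shannon capacity on symmetric channels,'' in \emph{Proc. IEEE FOCS}, pp.~177--193, 2023.

\bibitem{KLP} T.~Kasami, S.~Lin, and W.~W. Peterson, ``New generalizations of the Reed--Muller codes, Part I: Primitive codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~14, 1968.

\bibitem{RP} G.~Reeves and H.~D. Pfister, ``Achieving capacity on non-binary channels with generalized Reed--Muller codes,'' in \emph{Proc. IEEE ISIT}, 2023. Lemma numbers refer to the extended version, arXiv, May 2023.

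\bibitem{Forney} G.~D. Forney, Jr., ``Codes on graphs: Normal realizations,'' \emph{IEEE Trans. Inform. Theory}, vol.~47, 2001.

\bibitem{camellia} E.~Abbe and C.~Sandon, ``Reed--Muller codes have vanishing bit-error probability below capacity: A new tighter proof via camellia boosting,'' arXiv preprint, 2023.

\bibitem{nesting} H.~D. Pfister and G.~Reeves, ``Capacity on BMS channels via code symmetry and nesting,'' arXiv preprint, 2025.

\bibitem{FSC} H.~D. Pfister, N.~Kashyap, J.-F. Chamberland, and G.~Reeves, ``Reed--Muller codes achieve the symmetric capacity on finite-state channels,'' arXiv:2604.15295, 2026.

\bibitem{Pfister} H.~D. Pfister, ``Yet another proof that Reed--Muller codes achieve capacity,'' arXiv:2612.50946, 2026.

\bibitem{BB} Y.~Berger and Y.~Be'ery, ``Bounds on the trellis size of linear block codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~39, 1993.

\bibitem{KT} N.~Kashyap and A.~Thangaraj, ``The treewidth of MDS and Reed--Muller codes,'' arXiv:1102.2734, 2011.

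\bibitem{LV} A.~Lafourcade and A.~Vardy, ``Asymptotically good codes have infinite trellis complexity,'' \emph{IEEE Trans. Inform. Theory}, vol.~41, 1995.

\bibitem{Edmonds} J.~Edmonds, ``Matroids and the greedy algorithm,'' \emph{Math. Programming}, vol.~1, 1971.

\bibitem{Pisier} G.~Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math.~1206, Springer, 1986.

\bibitem{TZ} J.-P. Tillich and G.~Z\'emor, ``Discrete isoperimetric inequalities and the probability of a decoding error,'' \emph{Combin. Probab. Comput.}, vol.~9, 2000.

\bibitem{Kahane} J.-P. Kahane, ``Une in\'egalit\'e du type de Slepian et Gordon sur les processus gaussiens,'' \emph{Israel J. Math.}, vol.~55, 1986.

\bibitem{KOS} A.~R. Klivans, R.~O'Donnell, and R.~A. Servedio, ``Learning geometric concepts via Gaussian surface area,'' in \emph{Proc. IEEE FOCS}, 2008.

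\end{thebibliography}

\appendices

\section{Proofs of Results in Section~\ref{sec:info}}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
At points with distinct entries, the gradient of $F$ is $\one_{I(x)}$. Hence,
\[
h_v(x)=\PP[v\in I(x+\sigma\xi)].
\]
Part (i) follows because $|I\cap B|\le\rho(B)$ for every information set, automorphisms permute the information sets, and the distribution of $\xi$ is permutation invariant.

For $u\ne v$, increasing $x_u$ can only enlarge the set $U_v$ in~\eqref{eq:greedy}. By submodularity, this can only decrease $\rho(U_v\cup\{v\})-\rho(U_v)$. Thus, $w_{uv}=-\partial_uh_v\ge0$. Symmetry holds because mixed partial derivatives commute. Adding a constant to all entries of $x$ does not change $h$, and so $\partial_vh_v=\sum_{u\ne v}w_{uv}$. This proves (ii).

Under the hypothesis of (iii), the sets $U_v$ for $x+\sigma\xi$ and for $x$ agree with probability tending to $1$. By~\eqref{eq:greedy}, $h_v(x)$ converges to $\rho(U_v\cup\{v\})-\rho(U_v)\in\{0,1\}$.
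\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:antipodal}]
Let $\tau$ be the function of period $4$ with $\tau(t)=1-|t|$ for $|t|\le2$. It satisfies $\tau(t+2)=-\tau(t)$. Let $\Theta_0,\dots,\Theta_{k-1}$ be independent and uniform on $[0,4)$, and put $\gamma_i(t)=\tau(\Theta_i+t)$. Then $\gamma(2)=-\gamma(0)$. For each $t$, the point $\gamma(t)$ is uniform on the cube, and its velocity $\gamma'(t)$ is uniform on $\{\pm1\}^k$ and independent of $\gamma(t)$. It follows that
\[
\E|f(\gamma(2))-f(\gamma(0))|\le\int_0^2\E\big|\langle\gamma'(t),\nabla f(\gamma(t))\rangle\big|\,dt\le2\,\E\|\nabla f(\gamma(0))\|.
\]
The last step is the Cauchy--Schwarz inequality, applied conditionally on $\gamma(t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slepian}]
Let $Y=\sqrt c\,\xi+\sqrt{a-c}\,g\one_{[N]}$, where $g$ is a standard Gaussian and $g,\xi,Z$ are independent. The entries of $Y$ have variance $a$ and pairwise covariance $a-c$. Put $Z_t=\sqrt t\,Z+\sqrt{1-t}\,Y$. For $0<t<1$, Gaussian integration by parts gives
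\[
\frac d{dt}\E F_\sigma(Z_t)=\frac12\sum_{u\ne v}\big(a-c-\E Z_uZ_v\big)\,\E w_{uv}(Z_t)\ge0 .
\]
Letting $\sigma\to0$, we find that $\E F(Z)\ge\E F(Y)=\sqrt c\,\E F(\xi)$. The equality uses $F(x+t\one_{[N]})=F(x)+RNt$.

Now suppose that $x$ has distinct entries. By~\eqref{eq:greedy}, the set $I(x)$ meets $\{v:x_v>t\}$ in exactly $\rho(\{v:x_v>t\})$ positions. Since the numbers $\one_{I(x)}(v)-R$ sum to zero,
\[
F(x)-R\sum_vx_v=\sum_v\big(\one_{I(x)}(v)-R\big)x_v=\int_{-\infty}^\infty\Delta(\{v:x_v>t\})\,dt .
\]
Taking the expectation with $x=\xi$ completes the proof.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:codes}}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
A uniform variable on $[q]$ has variance $\nu^2=(q^2-1)/12$. It differs from its mean by at most $(q-1)/2\le\sqrt3\,\nu$, and so its third absolute central moment is at most $\sqrt3\,\nu^3$. By the Berry--Esseen theorem with constant $1/2$, the distribution function of $S_n$ is within $\sqrt3/(2\sqrt n)$ of its Gaussian approximation. Therefore,
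\[
\PP[t-(q-1)<S_n\le t]\le\frac{\sqrt3}{\sqrt n}+\frac{q-1}{\nu\sqrt{2\pi n}}\le\frac{\sqrt3+\sqrt{6/\pi}}{\sqrt n}\le\frac4{\sqrt n}.
\]

By affine invariance, we may take $V=\{z:z_1=\dots=z_j=0\}$. Then $\rho(V)=|V|\,\PP[S_{m-j}\le r]$. The subcode supported on $V$ has dimension $\dim\cC-\rho(V^c)$. It contains the product of $\prod_{i=1}^j(1-z_i^{q-1})$ with every polynomial of degree at most $r-j(q-1)$ in the other variables. Hence,
\[
\kappa(V)\le|V|\,\PP[r-j(q-1)<S_{m-j}\le r].
\]
If $j\le m/2$, then the probability is at most $4j/\sqrt{m/2}\le6j/\sqrt m$. If $j>m/2$, then $6j/\sqrt m>1$ and the bound is trivial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:binary}]
As functions on $\F_q^m$, monomials satisfy $(z^e)^2=z^{\pi e}$. So, the polynomial $\sum_{e\in[q]^m}c_ez^e$ is binary valued if and only if $c_{\pi e}=c_e^2$ for all $e$. On a $\pi$-orbit of size $\ell$, which divides $s$, the solutions are parametrized by one coefficient in $\F_{2^\ell}$. The degree constraint allows exactly those orbits in which every exponent vector has sum at most $r$. This gives the rate formula.

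Next, let $X$ be binomial with parameters $n$ and $1/2$. We claim that, for every integer $a$,
\begin{equation}\label{eq:hazard}
\PP[X=a]\le\frac{\sqrt{8\ln s}\;\PP[X\ge a]+3/s}{\sqrt n}.
\end{equation}
It suffices to consider $a\ge n/2$, because the left side is largest at $\lceil n/2\rceil$ and the right side is nonincreasing in $a$. Summing the identity $(2i-n)\binom ni=i\binom ni-(i+1)\binom n{i+1}$ over $i\ge a$ shows that $\frac a2\PP[X=a]=\E[(X-\frac n2)\one_{\{X\ge a\}}]$. With $y=\sqrt{(n\ln s)/2}$, Hoeffding's inequality gives
\[
\frac n4\,\PP[X=a]\le y\,\PP[X\ge a]+\int_y^\infty\exp(-2t^2/n)\,dt\le y\,\PP[X\ge a]+\frac{\sqrt{\pi n/8}}s,
\]
where $\pi$ now denotes the usual constant. This proves~\eqref{eq:hazard}.

For $t\in[s]$, let $X_t$ count the entries of the random exponent vector whose $t$-th binary digit is $1$. These are independent copies of $X$, and
\[
M_n=\max_{j\in[s]}Q_j,\qquad Q_j\coloneqq\sum_{t\in[s]}2^{(t+j)\bmod s}X_t .
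\]
Let $J$ be the least maximizing index, and let $W$ be a set of $q$ consecutive integers.

Fix $j$, put $t=s-1-j$, and condition on all the counts other than $X_t$. Increasing $X_t$ by one increases $Q_j$ by $q/2$ and every other sum by less. This has two consequences. First, at most two values $a$ of $X_t$ give $Q_j\in W$. Second, if $J=j$ when $X_t=a$, then $J=j$ whenever $X_t\ge a$. In that case, $\PP[X_t\ge a]$ is at most the conditional probability that $J=j$. Applying~\eqref{eq:hazard} and then removing the conditioning, we obtain
\[
\PP[M_n\in W,\ J=j]\le\frac{2\sqrt{8\ln s}\;\PP[J=j]+6/s}{\sqrt n}.
\]
Summing over $j\in[s]$ completes the proof.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:separation}]
Define $\cE'$ in the same way as $\cE_v$, but without using the set $A_i$. Then $\cE_v\subseteq\cE'$, and $\cE'$ is independent of $A_i$. Both claims will follow from $\PP[\cE']\le\eta$.

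Let $T$ count the remaining $k-1$ sets that contain $v$. This is a binomial variable with mean at least $96L$, and so the Chernoff bound gives $\PP[T<48L]\le\exp(-12L)$.

Condition on which of these sets contain $v$, and suppose that $T\ge48L$. Fix $u\ne v$. Each of the $T$ sets contains $u$ independently with probability at most $\theta$. Let $X$ count those that do. If $T-X<D$, then $X>3T/4$. Markov's inequality for $\theta^{-X}$ bounds the probability of this event by
\[
\big((2-\theta)\theta^{3/4}\big)^T\le\theta^{T/8}\le\theta^{6L}.
\]
Here, we used that $(2-\theta)\theta^{5/8}$ is increasing on $(0,1/2]$ and less than $1$ at $\theta=1/2$. Since $N\theta^L\le1$, a union bound over $u$ gives
\[
\PP[\cE']\le\exp(-12L)+\theta^{5L}\le2\cdot2^{-5L}=16^{-L}\,2^{1-L}\le\eta,
\]
where the last step is~\eqref{eq:L}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
Given $\gamma$, the vectors $x(\gamma)$ and $x(-\gamma)$ are independent and have the same $G$-invariant distribution. By transitivity and Lemma~\ref{lem:greedy}(i), the variables $H=H_v(\gamma)$ and $H'=H_v(-\gamma)$ both have conditional mean $R$. They take values in $[0,1]$, and so
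\[
\E|H-H'|\ge\E(H-H')^2=2R(1-R)-2\,\E[H(1-H)].
\]
Outside $\cE_v$, every $u\ne v$ is separated from $v$ by some $B_i$. Then $x_v(\gamma)-x_u(\gamma)$ is a nonzero linear form in the magnitudes $|\gamma_i|$, and so it is almost surely nonzero. Lemma~\ref{lem:greedy}(iii), bounded convergence, and Lemma~\ref{lem:separation} give
\[
\limsup_{\sigma\to0}\E[H(1-H)]\le\PP[\cE_v]/4\le\eta/4 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
All weights $w_{uv}$ are evaluated at $x(\gamma)$. Let $\partial_i$ denote the derivative with respect to $|\gamma_i|$, which agrees up to sign with the derivative with respect to $\gamma_i$. By Lemma~\ref{lem:greedy}(ii),
\begin{equation}\label{eq:partial}
\partial_iH_v=\sum_{u\ne v}w_{uv}\big(\one_{B_i}(v)-\one_{B_i}(u)\big).
\end{equation}
This is nonnegative if $v\in B_i$ and nonpositive otherwise. In particular, $H_v$ is monotone in $|\gamma_i|$. For $v\in A_i$, we have $|\partial_iH_v|=\sum_{u\notin A_i}w_{uv}$, whether $B_i=A_i$ or $B_i=A_i^c$. Hence,
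\[
J_v\coloneqq\sum_{i:\,v\in A_i}|\partial_iH_v|=\sum_{u\ne v}w_{uv}\,d(v,u).
\]

The vector $(\one_{B_i}(v)-\one_{B_i}(u))_{i\in[k]}$ has norm $\sqrt{d(v,u)+d(u,v)}$, which is at most $\sqrt{d(v,u)}+\sqrt{d(u,v)}$. The triangle inequality in~\eqref{eq:partial} and the symmetry of $w$ give
\begin{equation}\label{eq:gain}
\sum_v\|\nabla H_v\|\le2\sum_v\sum_{u\ne v}w_{uv}\sqrt{d(v,u)}\le2\sum_v\Big(\frac1{\sqrt D}+\one_{\cE_v}\Big)J_v .
\end{equation}
The second step uses $\sqrt d\le d/\sqrt D$ for $d\ge D$, and $\sqrt d\le d$ for every integer $d\ge0$.

We bound the two terms in turn. By the symmetry of $w$,
\[
\sum_vJ_v=\sum_i\sum_{v\in A_i}\sum_{u\notin A_i}w_{uv}=\sum_i\sum_{v\in B_i}\partial_iH_v .
\]
Fix $i$ and put $y=\sum_{j\ne i}|\gamma_j|\one_{B_j}$. Integrating over $|\gamma_i|$, which is uniform on $[0,1]$, and using Lemma~\ref{lem:greedy}(i), we get
\[
\E\sum_{v\in B_i}\partial_iH_v=\E\sum_{v\in B_i}\big(h_v(y+\one_{B_i})-h_v(y)\big)\le\E\rho(B)-\E\sum_{v\in B_i}h_v(y).
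\]
The set $B_i$ is independent of $y$ and contains each position with probability $|B|/N$. Since $\sum_vh_v(y)=RN$, the last expectation equals $R|B|$. It follows that
\begin{equation}\label{eq:influence}
\sum_v\E J_v\le k\,\E\Delta(B).
\end{equation}

For the second term, note that the events $\cE_v$ and $\{v\in A_i\}$ do not depend on $|\gamma_i|$. Since $H_v$ is monotone in $|\gamma_i|$ and takes values in $[0,1]$, the integral of $|\partial_iH_v|$ over $|\gamma_i|$ is at most $1$. By Lemma~\ref{lem:separation},
\begin{equation}\label{eq:bad}
\E[\one_{\cE_v}J_v]\le\sum_i\PP[\cE_v,\ v\in A_i]\le k\beta\eta .
\end{equation}
Taking expectations in~\eqref{eq:gain} and substituting~\eqref{eq:influence} and~\eqref{eq:bad} proves the lemma.
\end{proof}

\end{document}
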